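# Multi-Task Inverse Reinforcement Learning Without Normalization or State Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) faces two classical obstacles: behavior determines a reward only up to shaping, and demonstrations miss most states. We prove that neither prevents identification for a generic population of agents whose rewards have rank $k$ and whose discount factors differ. The features, loadings and discount factors are all unknown, and there is one environment. As few as $k+2$ choice probabilities per agent determine every discount factor and every reward, up to additive constants and relabeling. This includes states at which no agent is ever observed, and the dynamics there need not be known. Our three conditions on the observed states are necessary as well as sufficient when the dynamics are known and all agents are observed at the same states. At minimal coverage, the required number of agents is optimal to within one. Maximum likelihood then has regret $O(1/n)$ in all target environments simultaneously, with an instance-dependent constant. The proof applies the Ax–Schanuel theorem to the soft Bellman equation.

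## 1 Introduction

A learned reward is useful when it still predicts behavior after the environment changes. Two obstacles stand in the way. First, a policy is consistent with a whole family of shaped rewards and with any discount factor (Rust, 1994; Ng et al., 1999; Magnac and Thesmar, 2002). The usual remedy is a normalization, and counterfactual predictions generally depend on which one is chosen (Kalouptsidi et al., 2021). Second, a new environment may send an agent to states where it was never observed.

Tran et al. (2026) address the second obstacle by pooling tasks whose policy *logits* have low rank. Their guarantee assumes a known kernel, discount factor and normalization. It also requires the tasks observed at each state to span all latent directions. As they note, low-rank logits do not follow from low-rank *rewards*, which is how their experiments generate tasks. This leaves a basic question open: what does the behavior of a population with low-rank rewards determine?

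We show that it generically determines the whole model. Consider travelers in a maze who weigh four unknown features in different ways and differ in patience. Their choice probabilities at two cells determine each traveler's patience, each traveler's reward throughout the maze, and the layout of the maze up to relabeling. A larger maze needs more travelers but no more cells.

The reason is the nonlinearity of planning. An agent has $k+1$ private parameters, so $k+2$ observed probabilities place the population on a hypersurface. Every state leaves a trace on its shape through the continuation value. Log-policies satisfy one system of algebraic equations, and their exponentials satisfy another. The Ax–Schanuel theorem shows that two such systems can produce the same hypersurface only if they produce the same policies everywhere.

We prove four results. Theorem 1 is the identification theorem, and Theorem 2 shows that its conditions are sharp. Theorem 3 treats a shared, known discount factor, where shaping remains but state coverage is still unnecessary. Theorem 4 gives estimation and transfer rates.

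## 2 Related Literature

**Reward identification.** Cao et al. (2021) and Rolland et al. (2022) identify a reward up to a constant from complete policies for that *same* reward under different *known* discount factors or dynamics. The idea that variation in patience removes shaping comes from this work. Yao et al. (2024) allow unknown discount factors, again with one shared reward and complete policies, and characterize the feasible rewards by rank conditions. Abbring and Daljord (2020) identify a discount factor up to a finite set from exclusion restrictions. In our setting no two agents share a reward and no policy need be fully observed. Rawat and Rust (2026) survey both literatures.

**Multiple tasks and missing states.** Tran et al. (2026) is the closest work. In their logit model the columns of an unvisited state are unconstrained by the data, so every state must be covered. Arcidiacono and Miller (2020) and Sasaki et al. (2023) obtain partial identification when relevant periods or states are unsampled. Bunting (2022) identifies continuous preference heterogeneity from short panels, with known features, discount factor and normalization. Batra (2026) shows that, at one fixed discount factor, even the optimal actions for all state–action rewards do not determine the kernel.

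**Techniques.** We use the theorem of Ax (1971) through the predimension formalism of exponential algebra (Zilber, 2005; Kirby, 2010). The passage to finitely many agents adapts the dimension count of Sontag (2002). Appendix A.5 uses the classical observability test for linear systems. In spirit, our result resembles the reconstruction of a generic neural network from its input–output map (Fefferman, 1994), although here the inputs are also hidden.

## 3 Method

### 3.1 Setup

The state and action spaces $\mathcal S,\mathcal A$ have finite sizes $S,A\ge2$. A kernel $P$ is an $SA\times S$ stochastic matrix, and $E$ is the $SA\times S$ matrix with $(EV)(s,a)=V(s)$. A policy $\mu$ acts by $(\mu f)(s)=\sum_a\mu(a\mid s)f(s,a)$.

For a reward $r$ and discount factor $\gamma$, the soft-optimal log-policy $u=u(r,\gamma;P)$ and its value $V$ are the unique solution of
$$u=r-(E-\gamma P)V,\qquad \sum_a e^{u(s,a)}=1\quad\forall s.\tag{1}$$
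Two rewards give the same policy exactly when they differ by an element of the *shaping space* $H_\gamma=\operatorname{col}(E-\gamma P)$. This space has dimension $S$ and contains the constants.

There are $N$ tasks. Task $i$ has discount factor $\gamma_i\in(0,1)$ and reward
$$r_i=\Psi w_i,\qquad \Psi\in\mathbb R^{SA\times k},\quad w_i\in\mathbb R^k,\quad k\ge1.$$
The *population* $(\Psi,(w_i,\gamma_i)_{i\le N})$ is unknown. "Almost every" refers to Lebesgue measure.

As in Tran et al. (2026), we draw $n$ independent task–state pairs from a design $d$ and observe an action from that task's policy $\pi_i$. Let $\Omega_i=\{s:d_{i,s}>0\}$. The data distribution reveals $\pi_i$ only on $\Omega_i$.

The kernel is known to lie in a semialgebraic set $\mathcal P\ni P$ whose members agree with $P$ at the observed states $\bigcup_i\Omega_i$. The case $\mathcal P=\{P\}$ is known dynamics. At the other extreme, all rows at unobserved states are free.

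### 3.2 Rivals and relabelings

A *rival* consists of a kernel $P'\in\mathcal P$, rewards $r_1',\dots,r_N'$ of rank at most $k$, and discount factors $\gamma_i'\in(0,1)$ that reproduce $\pi_i$ on $\Omega_i$ for every $i$. Rivals need not be generic.

Three changes are always invisible. The first is adding a constant to a reward. The second is adding the same vector to every row of the kernel, which leaves $u$ in (1) unchanged. We write $P'\simeq P$ when $P'-P$ has identical rows.

The third is renaming unobserved states and their actions. A *relabeling* is a permutation of $\mathcal S\times\mathcal A$ of the form $\sigma(s,a)=(\sigma_0(s),\sigma_s(a))$. Put
$$f^\sigma=f\circ\sigma,\qquad P^\sigma(s'\mid s,a)=P(\sigma_0(s')\mid\sigma(s,a)).$$
Then $u(r^\sigma,\gamma;P^\sigma)=u(r,\gamma;P)^\sigma$. We call $P$ *asymmetric* if $P^\sigma\simeq P$ holds only for $\sigma=\mathrm{id}$.

### 3.3 Estimator

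For estimation we take $P$ as known. Fix $\kappa>2$. Let $\mathcal K_\kappa$ be the compact set of $(r_i',\gamma_i')_{i\le N}$ such that the rewards have rank at most $k$, each has entries in $[-\kappa,\kappa]$ summing to zero, and $\gamma_i'\in[1/\kappa,1-1/\kappa]$. The zero sum only fixes the additive constant. Given observations $(I_j,S_j,A_j)$, choose
$$(\widehat r_i,\widehat\gamma_i)_{i\le N}\in\operatorname*{argmax}_{\mathcal K_\kappa}\ \sum_{j=1}^n u(r'_{I_j},\gamma'_{I_j};P)(S_j,A_j).\tag{2}$$

## 4 Theoretical Guarantees

All proofs are in Appendix A.

### 4.1 Conditions on the observed states

Fix a reference action $a_0$. For $\Omega\subseteq\mathcal S$, define
$$\Delta_\Omega f=\big(f(s,a)-f(s,a_0)\big)_{s\in\Omega,\,a\ne a_0}\in\mathbb R^{m(\Omega)},\qquad m(\Omega)=|\Omega|(A-1).$$
We call $\Omega$ *informative* if the following hold.

- **(C1)** $m(\Omega)\ge k+2$.
- **(C2)** $\operatorname{rank}(\Delta_\Omega P)\ge2$.
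- **(C3)** If $\Delta_\Omega P(\mu P)^jv=0$ for all policies $\mu$ and all $j\ge0$, then $v$ is constant.

Condition (C1) asks for one more observed probability than a task has private parameters. Condition (C2) asks that the observed choices affect the next state in two independent ways. Condition (C3) says that, for each nonconstant function of the state, some observed choice can change its expectation at some later date. It excludes, for example, exogenous state variables. None of the conditions involves the population.

**Lemma 1.** *(a) If $P$ is deterministic, some $s\in\Omega$ has an action that stays at $s$, and all states are reachable from $s$, then (C3) holds. (b) If $S\ge3$, almost every kernel is asymmetric and makes every set satisfying (C1) informative.*

### 4.2 Identification

Let $p=k(SA-1-k)$, the dimension of the set of $k$-dimensional feature spaces modulo constants.

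**Theorem 1.** *Let $P$ be any kernel for which every $\Omega_i$ is informative. Assume that $\mathcal P=\{P\}$ or that all $|\Omega_i|\ge2$, and let $N>p+\dim\mathcal P$. Then almost every population has the following property. For every rival there is a relabeling $\sigma$, fixing all state–action pairs at observed states, such that:*

1. *Discount factors: $\gamma_i'=\gamma_i$ for every $i$.*
2. *Rewards: $(r_i')^\sigma-r_i$ is constant on $\mathcal S\times\mathcal A$ for every $i$.*
3. *Dynamics: $(P')^\sigma\simeq P$.*

*If $P$ is known and asymmetric, then $\sigma=\mathrm{id}$.*

**Example.** Take a connected deterministic gridworld with four moves, where a move into a wall stays in place, and let $k=4$. Observe all tasks at the same two cells, one of which borders a wall and has at least two open neighbors. Then $m=6=k+2$, (C2) holds, and Lemma 1 gives (C3). Let $\mathcal P$ be the finite set of all deterministic kernels on $\mathcal S$ that are correct at these cells. Theorem 1 applies once $N\ge16S-19$.

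**Theorem 2.** *Let $P$ be known, let all $\Omega_i$ equal one set $\Omega$, and let $k\le SA-2$.*

1. *If any of (C1)–(C3) fails, then for every $N$, almost every population has infinitely many rivals whose rewards are pairwise distinct modulo constants.*
2. *If $m(\Omega)=k+2$ and $k\le N<p$, almost every population has infinitely many rivals that differ pairwise in their discount factors or in their rewards modulo constants.*

There are only finitely many relabelings, so the conclusion of Theorem 1 fails in both cases.

If all tasks share one discount factor, shaping the columns of $\Psi$ is invisible. The next theorem shows that nothing else is.

**Theorem 3.** *Let $P$ be known and asymmetric. Suppose every $\Omega_i$ satisfies (C3) and $m(\Omega_i)\ge k+1$, and let $N>k(SA-S-k)$. Fix a shared, known discount factor $\gamma$ outside a countable exceptional set. For almost every $(\Psi,w_1,\dots,w_N)$, every rival with this discount factor has $r_i'-r_i\in H_\gamma$ for all $i$.*

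In particular, all policies, and hence the normalized rewards of Tran et al. (2026), are identified at all states.

### 4.3 Finite-sample guarantees

Let $\bar r_i$ be $r_i$ minus its mean entry. For a target environment $(P_2,\gamma_2,d_0)$, let $J_i$ be the entropy-regularized discounted return under $r_i$. Let $\pi^\star_{2,i}$ and $\widehat\pi_{2,i}$ be the soft-optimal target policies for $r_i$ and $\widehat r_i$.

**Theorem 4.** *Assume the conditions of Theorem 1, with $P$ known and asymmetric. For almost every population, and every $\kappa$ with $(\bar r_i,\gamma_i)_i\in\mathcal K_\kappa$, there is a finite $C_\star$ such that the following holds for all $n$ and $\delta\in(0,1)$. Put $\varepsilon_n=C_\star\sqrt{\log(e/\delta)/n}$. With probability at least $1-\delta$, for every maximizer in (2), every task and every target environment:*

1. *Estimation: $\|\widehat r_i-\bar r_i\|_\infty+|\widehat\gamma_i-\gamma_i|\le\varepsilon_n$.*
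2. *Policy error: $\mathrm{KL}\big(\widehat\pi_{2,i}(\cdot\mid s)\,\|\,\pi^\star_{2,i}(\cdot\mid s)\big)\le\dfrac{\varepsilon_n^2}{2(1-\gamma_2)^2}$ at every state $s$.*
3. *Target regret: $J_i(\pi^\star_{2,i})-J_i(\widehat\pi_{2,i})\le\dfrac{\varepsilon_n^2}{2(1-\gamma_2)^3}$.*

The constant $C_\star$ depends on the source instance, and some instances are necessarily expensive. Suppose a state is at least $L$ steps from every observed state, and let $\bar\gamma=\max_i\gamma_i$. Changing the rewards there by at most $\varepsilon$ moves the observed soft $Q$-values by at most $\bar\gamma^L\varepsilon/(1-\bar\gamma)$, since each Bellman backup contracts by $\bar\gamma$. Detecting the change therefore takes $n\gtrsim(1-\bar\gamma)^2\bar\gamma^{-2L}\varepsilon^{-2}$ observations.

## 5 Conclusion

For a generic population with low-rank rewards and varied patience, IRL is well posed without a normalization, known features, a second environment, or data from most states. Coverage still governs how many samples are needed.

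The results have limits. They are generic in $\Psi$, so they do not cover every structured feature class. The rank bound must be accurate, because two spare features $Ev$ and $Pv$ bring shaping back. The problem (2) is nonconvex, and we give neither an efficient algorithm nor an explicit upper bound on $C_\star$.

## A Theory appendix

### A.1 Notation and cited results

Write $x=(w,\gamma)\in\mathcal X=\mathbb R^k\times(0,1)$, $u(x)=u(\Psi w,\gamma;P)$ and $F=\operatorname{col}\Psi+\mathbb R\mathbf 1$. The first column of $\Psi$ is $\psi_1$. When $\Omega$ is fixed, we write $\Delta$ and $m$.

For a strictly positive policy $\mu$ and $\gamma\in[0,1)$, put
$$R=(I-\gamma\mu P)^{-1},\qquad \mathsf Af=f-(E-\gamma P)R\mu f.$$
Thus $\mathsf Af$ is the advantage function of the reward $f$ under $\mu$. The operator $\mathsf A$ is the projection onto $T_\mu=\ker\mu$ along $H_\gamma$, and
$$\Delta\mathsf Af=\Delta f+\gamma\Delta PR\mu f.\tag{3}$$
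By contraction and the implicit function theorem, the solution of (1) is analytic in $(r,\gamma)$ for $|\gamma|<1$. Differentiating (1) gives $\partial u/\partial r=\mathsf A$, evaluated at $\mu=e^u$.

We use two cited results. Transcendence degrees are over $\mathbb R$ unless stated otherwise.

**Ax–Schanuel theorem** (Ax, 1971, Theorem 3). Let $y_1,\dots,y_\ell$ be real-analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}\mathbb R(y,e^y)\ge\ell+(\text{generic rank of the Jacobian of }y).$$

**O-minimality** (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998). Call a set *definable* if it is first-order definable with parameters in $(\mathbb R,+,\cdot,\exp)$. The graph of the solution of (1) is an example. We use these facts:

- Definable sets are Borel. A definable subset of $\mathbb R^j$ has empty interior exactly when its dimension is below $j$, and it is then null.
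- Projections do not raise dimension. A definable family with base of dimension $a$ and fibers of dimension at most $b$ has dimension at most $a+b$.
- A definable family of nonempty sets has a definable selection. A definable map whose domain has interior is analytic on some ball.

We also use two standard facts from field theory. The transcendence degree of a family of rational functions equals the generic rank of its Jacobian. The transcendence degree of a finitely generated field $L\supseteq\mathbb R$ equals the $L$-dimension of its space of $\mathbb R$-derivations.

### A.2 The conditions on the observed states

**Proof of Lemma 1.** (a) Let action $a$ stay at $s$. For $s'\ne s$, take a shortest path from $s$ to $s'$, with length $j+1$ and first action $b$. Let $\mu$ play $a$ at $s$ and follow the path at its intermediate states. Then
$$\big(P(\cdot\mid s,b)-P(\cdot\mid s,a)\big)(\mu P)^jv=v(s')-v(s),$$
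which gives (C3).

(b) Each of (C2) and (C3) holds for some kernel, the latter by (a). Each is witnessed by a nonzero minor that is polynomial in $P$, so it holds almost everywhere. For $\sigma\neq\mathrm{id}$, choose state–action pairs $z\ne\sigma z$ and $z'\notin\{z,\sigma^{-1}z\}$. Changing row $z$ of $P$ changes row $z$ of $P^\sigma-P$ but not row $z'$. Hence $P^\sigma\simeq P$ is a proper affine condition. ∎

**Lemma 2.** *Assume (C3). If $\Delta\mathsf Af=0$ for all positive $\mu$ and all $\gamma\in[0,1)$, then $f$ is constant.*

*Proof.* Taking $\gamma=0$ in (3) gives $\Delta f=0$. Hence $V=R\mu f$ satisfies $\Delta PV=0$ identically. Moving mass in $\mu(\cdot\mid s)$ from $b$ to $a$ changes $V$ at the rate $Re_s\,[\mathsf Af(s,a)-\mathsf Af(s,b)]$. Therefore
$$\Delta PRe_s\,[\mathsf Af(s,a)-\mathsf Af(s,b)]=0.$$
Both factors are analytic in $(\mu,\gamma)$. The first equals $\sum_j\gamma^j\Delta P(\mu P)^je_s$, which is not identically zero by (C3). So the second vanishes identically, for all $s,a,b$.

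Since $\mu\mathsf Af=0$, we get $\mathsf Af=0$. At $\gamma=0$ this says that $f=Ev$ for some $v$. Then $\Delta PRv=0$ identically, and (C3) makes $v$ constant. ∎

Call an integer $\ell\times SA$ matrix $B$ *admissible* if it has rank $\ell<SA$ and its row space contains the coordinate vectors of $\Omega\times\mathcal A$. Define
$$h=\max_\gamma\dim BH_\gamma,\qquad h^+=\max_{\gamma,V}\operatorname{rank}B[E-\gamma P,\ PV],\qquad \rho=\max_\mu\dim BT_\mu,$$
where $\gamma\in[0,1)$, $V\in\mathbb R^S$ and $\mu$ is positive.

**Lemma 3.** *Let $B$ be admissible. Then $\rho\ge m$. Under (C3), $h+\rho\ge\ell+1$. Under (C2) and (C3), $h^++\rho\ge\ell+2$.*

*Proof.* The map $\Delta$ factors through $B$, and $\Delta T_\mu=\mathbb R^m$, so $\rho\ge m$. Since $BH_\gamma+BT_\mu=\mathbb R^\ell$,
$$\dim(BH_\gamma\cap BT_\mu)\le h+\rho-\ell\qquad\text{for all }\gamma,\mu.\tag{4}$$
Whenever $Bf\in BH_\gamma$, the vector $B\mathsf Af$ lies in this intersection.

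Suppose $h+\rho\le\ell$, and take $0\ne f\in\ker B$. By (4), $B\mathsf Af=0$ for all $\mu,\gamma$, so $f$ is constant by Lemma 2. But $f$ vanishes on $\Omega\times\mathcal A$, a contradiction.

Now suppose $h^++\rho\le\ell+1$. Then $h^+=h$ and the right side of (4) equals one. At a $\gamma$ attaining $h$, we have $BPV\in BH_\gamma$ for every $V$. So $B\mathsf AP$, and hence $\Delta\mathsf AP$, has rank at most one. But (3) gives
$$\Delta\mathsf AP=\Delta P(I+\gamma R\mu P)=\Delta PR,$$
which has rank at least two by (C2). ∎

### A.3 Generic features

**Lemma 4.** *If $\Delta P\ne0$, the Jacobian of $x\mapsto\Delta u(x)$ has rank $\min\{m,k+1\}$ for almost every $(\Psi,x)$.*

*Proof.* We have $\Delta u=\Delta\Psi w+\gamma\Delta PV$. At $w=e_1$ and $\gamma=0$, the Jacobian is $[\Delta\Psi,\ \Delta PV]$, with $V(s)=\log\sum_ae^{\psi_1(s,a)}$. Adding $Ev$ to $\psi_1$ adds $v$ to $V$ and leaves $\Delta\Psi$ unchanged. So $\Delta\Psi$ and $V$ can be prescribed independently, and the stated rank is attained. By analyticity it is attained almost everywhere. ∎

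For each admissible $B$, fix $(\gamma_B,V_B)$ attaining $h^+$.

**Lemma 5.** *If $\Omega$ is informative, almost every $\Psi$ has the following properties.*

- **(G1)** *The coordinates of $u(x)$ are linearly independent over $\mathbb Q$ modulo constants, and $\partial u/\partial x$ has generic rank $k+1$.*
- **(G2)** *For every admissible $B$, $\operatorname{rank}B[\Psi,\ E-\gamma_BP,\ PV_B]=\min\{\ell,k+h^+\}$.*
- **(G3)** *$\Delta\Psi$ is injective, and its range meets the span of any two columns of $\Delta P$ only at $0$.*
- **(G4)** *If $\lambda\in\mathbb C$, $V\in\mathbb C^S$ and $(P-\lambda E)V\in F\otimes\mathbb C$, then $V$ is constant.*
- **(G5)** *$F^\sigma=F$ only for $\sigma=\mathrm{id}$.*

*Proof.* (G1) Fix $\gamma$ and a nonzero integer vector $y$. Every positive policy $\mu$ is soft-optimal for the reward $\log\mu$, and $y^\top\log\mu$ is unbounded. So $r\mapsto y^\top u(r,\gamma;P)$ is a nonconstant analytic function. For almost every $\psi_1$ it takes different values at $\psi_1$ and at $0$. There are countably many $y$, which proves independence. The rank statement follows from Lemma 4.

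(G2) Each $B$ is surjective, so $B\Psi$ is a generic $\ell\times k$ matrix. There are countably many $B$.

(G3) This follows from $m\ge k+2$.

(G4) Modulo constants, the vectors $(P-\lambda E)V$ depend polynomially on $S$ complex parameters. Their Zariski closure is therefore a cone of dimension at most $S$ in a space of dimension $SA-1\ge S+k$. A Zariski-generic $k$-dimensional subspace meets this cone only at $0$. So for almost every real $\Psi$, the hypothesis forces $(P-\lambda E)V=c\mathbf 1$. Applying $\Delta$ and $\mu$ gives $\Delta PV=0$ and $\mu PV=\lambda V+c\mathbf 1$. By induction $\Delta P(\mu P)^jV=0$ for all $\mu$ and $j$, and (C3) makes $V$ constant.

(G5) Let $\sigma\ne\mathrm{id}$, and take $\psi_1$ to be the indicator of a pair that $\sigma$ moves. Then $\mathbf 1,\psi_1,\psi_1^\sigma$ are independent. As $k+2\le SA$, the matrix $[\mathbf 1,\Psi,\psi_1^\sigma]$ has rank $k+2$ for some $\Psi$, hence for almost every $\Psi$. ∎

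Since $\Delta E=0$, conditions (G3) and (C2) imply
$$\dim F=k+1,\qquad \operatorname{rank}[\Psi,E,P]\ge S+k+2.\tag{5}$$

### A.4 From observed choices to complete policies

In this subsection and the next, $\Omega$ is informative and $\Psi$ satisfies (G1)–(G5). Let $P'$ be any kernel and $\Psi'$ any $SA\times k$ matrix. Let $D\subset\mathcal X$ be an open ball and $(w',\gamma'):D\to\mathcal X$ an analytic map. Put $u'=u(\Psi'w',\gamma';P')$, with value $V'$, and write $\pi=e^u$ and $\pi'=e^{u'}$. All of these lie in the fraction field $\mathbb K$ of the analytic functions on $D$. Assume that
$$u'(s,a)=u(s,a)\ \text{ on }D,\qquad\text{for all }s\in\Omega,\ a\in\mathcal A.\tag{6}$$

**Proposition 1.** *There is a unique relabeling $\sigma$ with $(u')^\sigma=u$ on $D$. It fixes $\Omega\times\mathcal A$ pointwise.*

*Proof.* For a finite-dimensional $\mathbb Q$-space $Y$ of analytic functions modulo constants, define its *predimension*
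$$\operatorname{pd}(Y)=\operatorname{trdeg}\mathbb R(y,e^y:y\in Y)-\dim_{\mathbb Q}Y.$$
The field attached to a sum is the compositum of the two fields, and the field attached to an intersection lies in both. Hence
$$\operatorname{pd}(Y\cap Y')\le\operatorname{pd}(Y)+\operatorname{pd}(Y')-\operatorname{pd}(Y+Y').\tag{7}$$
Let $X$ and $X'$ be the spans of the coordinates of $u$ and $u'$.

**Step 1: the true model.** By (1), $\mathbb R(u,\pi)$ lies in the field generated by the $SA+k+1$ functions
$$w,\quad\gamma,\quad V,\quad\big(\pi(a\mid s)\big)_{s,\ a\ne a_0}.\tag{8}$$
By (G1) and Ax–Schanuel, $\operatorname{trdeg}\mathbb R(u,\pi)\ge SA+k+1$. So the functions (8) are algebraically independent, and
$$\operatorname{pd}(X)=k+1,\qquad\operatorname{trdeg}\mathbb R(u)=S+k+1,\qquad\operatorname{trdeg}\mathbb R(\pi)=S(A-1).\tag{9}$$
Applying Ax–Schanuel to a basis of $X+X'$ that extends $u$ gives $\operatorname{pd}(X+X')\ge k+1$.

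**Step 2: the rival has $\operatorname{pd}(X')\le k+1$.** Let $L=\mathbb R(w',\gamma',V',\pi')$, which contains $u'$. Choose pairs $z_1,\dots,z_q$ such that the $u'(z_j)$ form a basis of $X'$. Consider an $\mathbb R$-derivation $\partial$ of $L$ that satisfies the $k+1+q$ linear conditions
$$\partial w'=0,\qquad\partial\gamma'=0,\qquad\partial\pi'(z_j)=\pi'(z_j)\,\partial u'(z_j).$$
For any pair $z$, a nonzero integer multiple of $u'(z)$ is an integer combination of the $u'(z_j)$ plus a constant. Differentiating this relation and its exponential gives $\partial\pi'(z)=\pi'(z)\,\partial u'(z)$.

Differentiating (1) now gives
$$\partial u'=-(E-\gamma'P')\partial V',\qquad\sum_a\pi'(a\mid s)\,\partial u'(s,a)=0.$$
Thus $(I-\gamma'\pi'P')\partial V'=0$. This matrix is invertible, so $\partial V'=0$. Then $\partial u'=0$ and $\partial\pi'=0$, so $\partial=0$.

Hence $\operatorname{trdeg}L\le k+1+q$. The field attached to $X'$ is algebraic over $\mathbb R(u',\pi')\subseteq L$, which proves the claim.

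**Step 3: $X=X'$.** Let $Y=X\cap X'$. By (7) and Steps 1–2, $\operatorname{pd}(Y)\le k+1$.

Suppose $Y\ne X$. Choose an integer matrix $B$ such that the entries of $Bu$ form a basis of $Y$. By (6) and (G1), $B$ is admissible.

The entries of $Bu$ are polynomials in $(w,V,\gamma)$ with Jacobian $B[\Psi,\ -(E-\gamma P),\ PV]$. By (G2), their transcendence degree is at least $\min\{\ell,k+h^+\}$.

The entries of $e^{Bu}$ are Laurent monomials in $\pi$. As functions on the set of positive policies, their logarithmic differential at $\mu$ has image $BT_\mu$. So their transcendence degree is at least $\rho$.

These two families involve disjoint groups of the independent variables (8), so their transcendence degrees add. Lemma 3 and (C1) give
$$\operatorname{pd}(Y)\ge\min\{\rho,\ k+h^++\rho-\ell\}\ge k+2,\tag{10}$$
a contradiction. Thus $X\subseteq X'$. Since $\dim X'\le SA=\dim X$, the spaces are equal, and
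$$u'=Mu+c,\qquad M\in GL_{SA}(\mathbb Q),\quad c\in\mathbb R^{SA}.$$

**Step 4: this affine map preserves the set $\mathcal U$ of all log-policies.** Choose a positive integer $j$ with $jM$ integral. The point $\zeta=e^{u/j}$ lies on the variety
$$\Big\{\textstyle\sum_a\zeta(s,a)^j=1\ \text{ for all } s\Big\}.$$
This is a product of Fermat hypersurfaces, so it is geometrically irreducible of dimension $S(A-1)$. By (9), $\zeta$ is a generic point of it.

The identities $\sum_ae^{u'(s,a)}=1$ are Laurent polynomial relations in $\zeta$. They therefore hold at all positive real points of the variety, which means $M\mathcal U+c\subseteq\mathcal U$. The tuples $\pi$ and $\pi'$ are algebraic over each other, so the same argument applies to the inverse map. Hence $M\mathcal U+c=\mathcal U$.

**Step 5: the map is a relabeling.** The convex hull of $\mathcal U$ is $\{f:\sum_ae^{f(s,a)}\le1\ \forall s\}$. Its recession cone is the nonpositive orthant, so $M$ permutes the extreme rays of that orthant. Every coordinate has supremum $0$ on $\mathcal U$, so $c=0$. Thus $u'(\sigma z)=\lambda_zu(z)$ for a permutation $\sigma$ and numbers $\lambda_z>0$.

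For a state $s'$, let $J=\sigma^{-1}(\{s'\}\times\mathcal A)$. Then $\sum_{z\in J}\mu(z)^{\lambda_z}=1$ for all positive policies, and by continuity for all policies. So no deterministic policy avoids $J$, and $J$ contains every action of some state. As $|J|=A$, it contains nothing else. Hence $\sigma$ is a relabeling.

Putting masses $\epsilon$ and $1-\epsilon$ on distinct $z,z'\in J$ gives
$$\epsilon^{\lambda_z}=1-(1-\epsilon)^{\lambda_{z'}}\sim\lambda_{z'}\epsilon\qquad(\epsilon\to0),$$
so $\lambda_z=1$. Finally, the coordinates of $u$, and hence of $u'$, are distinct functions. So $\sigma$ is unique, and by (6) it fixes $\Omega\times\mathcal A$. ∎

### A.5 From policies to rewards, discount factors and dynamics

With $\sigma$ from Proposition 1, put $P''=(P')^\sigma$ and $\Psi''=(\Psi')^\sigma$.

**Proposition 2.** *(a) $\operatorname{col}\Psi''+\mathbb R\mathbf 1=F$.*

*(b) Suppose $P'$ agrees with $P$ at the states of $\Omega$, and either $P'=P$ or $|\Omega|\ge2$. Then $P''\simeq P$. At each point of $D$, $\gamma'=\gamma$ and $\Psi''w'-\Psi w\in\mathbb R\mathbf 1$.*

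*Proof.* **Step 1: two linear spaces coincide.** Over the field $L_0=\mathbb R(\gamma,\gamma')$, let
$$\Lambda=\operatorname{col}[\Psi,\ E-\gamma P],\qquad\Lambda''=\operatorname{col}[\Psi'',\ E-\gamma'P''].$$
Both have dimension at most $S+k$, and both contain $u$ after extending scalars to $\mathbb K$. By (9),
$$\dim(\Lambda\cap\Lambda'')\ge\operatorname{trdeg}_{L_0}L_0(u)\ge S+k+1-\operatorname{trdeg}L_0.$$

Suppose $\gamma$ and $\gamma'$ are algebraically independent. Then $[\Psi,\ E-\gamma P,\ \Psi'',\ E-\gamma'P'']$ has rank at most $S+k+1$, so its larger minors vanish as polynomials in two variables. Evaluating at $(\gamma,\gamma')=(1,0)$ contradicts (5).

Hence $\operatorname{trdeg}L_0=1$, and $\Lambda=\Lambda''$ has dimension $S+k$. The corresponding real subspaces are equal at all points of a dense open subset of $D$. Moreover, $\gamma'$ is nonconstant, and so transcendental. Otherwise $F+H_\gamma$ would be the same for two values of $\gamma$ and would contain $\operatorname{col}[\Psi,E,P]$, contrary to (5).

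**Step 2: the features.** The matrices $E,P,P''$ induce maps $\mathbb R^S/\mathbb R\mathbf 1\to\mathbb R^{SA}/F$. The first is injective by (G3). Choose bases in which
$$E=\binom I0,\qquad P=\binom GC,\qquad P''=\binom{G''}{C''}.$$
By (5), $C\ne0$. We claim that
$$C(G-tI)^{-1}v=0\ \text{ for infinitely many }t\quad\Longrightarrow\quad v=0.\tag{11}$$
Expanding at $t=\infty$ gives $CG^jv=0$ for all $j\ge0$. Such vectors form a $G$-invariant space. If it were nonzero, it would contain a complex eigenvector of $G$ annihilated by $C$, contrary to (G4).

Put $t=1/\gamma$. When $t$ is not an eigenvalue of $G$, the space $(F+H_\gamma)/F$ is the graph of $C(G-tI)^{-1}$. By Step 1, the class $(v,y)$ of any column of $\Psi''$ lies in this graph for infinitely many $t$. So $y=C(G-tI)^{-1}v$ identically. Letting $t\to\infty$ gives $y=0$, and (11) gives $v=0$.

Thus $\operatorname{col}\Psi''+\mathbb R\mathbf 1\subseteq F$. A strict inclusion would force $\dim\Lambda''<S+k$. This proves (a).

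**Step 3: the discount factors are related affinely in their reciprocals.** Put $t'=1/\gamma'$. Reducing $\Lambda=\Lambda''$ modulo $F$ gives
$$\Xi:=C(G-tI)^{-1}=C''(G''-t'I)^{-1}\ne0.\tag{12}$$
Since $t\,\Xi=\Xi G-C$, the element $t$ is a rational function of $t'$. At a finite pole of this function, $\Xi$ would tend to zero, forcing $C''=\Xi(G''-t'I)=0$. So $t$ is a nonconstant polynomial in $t'$.

As $t'\to\infty$, we have $t\,\Xi\to-C$ and $t'\Xi\to-C''$, and both limits are nonzero. So the polynomial has degree one. Write $t'=\alpha+\beta t$, so that $C''=\beta C$. Then (12) gives $\Xi(G''-\alpha I-\beta G)=0$, and (11) gives $G''=\alpha I+\beta G$. Undoing the quotient,
$$P''=\alpha E+\beta P+\Psi K+\mathbf 1b^\top\tag{13}$$
for some matrix $K$ and vector $b$.

**Step 4: the known transitions remove the remaining freedom.** Assume the hypotheses of (b). Since $\sigma$ fixes $\Omega\times\mathcal A$, column $s$ of $\Delta P''$ is column $\sigma_0(s)$ of $\Delta P$. By (13), each column of $\Delta\Psi K$ lies in the span of two columns of $\Delta P$. So $K=0$ by (G3), and $\Delta P''=\beta\Delta P$. Comparing Frobenius norms gives $\beta=\pm1$.

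If $\beta=-1$, then $P''+P=\alpha E+\mathbf 1b^\top$. Entries with $s'\ne s$ show that $b\ge0$, and entries with $s'=s$ then show that $\alpha\le2$. But $\alpha=t+t'>2$. Hence $\beta=1$ and
$$P''-P=\alpha E+\mathbf 1b^\top.$$

If $\Omega$ contains distinct states $s,\tilde s$, then column $s$ of $P''-P$ vanishes in rows $(s,a)$ and $(\tilde s,a)$. These entries are $\alpha+b_s$ and $b_s$, so $\alpha=0$.

If instead $P'=P$, note that relabeling preserves $\sum_{s,a}P(s\mid s,a)$. This gives $S\alpha+\mathbf 1^\top b=0$. Row sums give $\alpha+\mathbf 1^\top b=0$, so again $\alpha=0$.

Thus $P''\simeq P$ and $\gamma'=\gamma$. The rewards $\Psi''w'$ and $\Psi w$ now induce the same policy under $(P,\gamma)$. Their difference lies in $F\cap H_\gamma$, which equals $\mathbb R\mathbf 1$ by (G4). ∎

### A.6 Finite populations: proof of Theorem 1

The set of populations for which the conclusion fails is definable, hence measurable. By Fubini's theorem, we may fix a $\Psi$ that satisfies (G1)–(G5) for every $\Omega_i$ and show that the failing $(x_1,\dots,x_N)$ form a null set.

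**Step 1: every rival matches an open set of tasks.** Let $\theta=(P',F')$ range over kernels in $\mathcal P$ and $(k+1)$-dimensional subspaces $F'\ni\mathbf 1$. This is a definable set of dimension $p+\dim\mathcal P$. Define
$$Z_i(\theta)=\{x\in\mathcal X:\ u(r',\gamma';P')=u(x)\text{ on }\Omega_i\text{ for some }r'\in F',\ \gamma'\in(0,1)\}.$$
Consider the tuples $(\theta,x_1,\dots,x_N)$ such that, for every $i$, the set $Z_i(\theta)$ has empty interior and contains $x_i$. They form a definable set of dimension at most
$$p+\dim\mathcal P+Nk<N(k+1).$$
Its projection to $\mathcal X^N$ is null, and we discard it.

The rewards of any rival lie in some $F'$, and then $x_i\in Z_i(P',F')$ for all $i$. So some $Z_i(P',F')$ has nonempty interior.

**Step 2: the shared parameters.** Write $F'=\operatorname{col}\Psi'+\mathbb R\mathbf 1$. On a ball in $Z_i(P',F')$, we can select matching parameters $(w',\gamma')$ analytically. Propositions 1 and 2 give a relabeling $\sigma$ with $(P')^\sigma\simeq P$ and $(F')^\sigma=F$.

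For each $j$, write $(r_j')^\sigma=\Psi w_j'+c_j\mathbf 1$ and $x_j'=(w_j',\gamma_j')$. The rival's agreement with the data becomes
$$u(x_j')\circ\sigma^{-1}=u(x_j)\quad\text{on }\Omega_j\times\mathcal A.\tag{14}$$

**Step 3: the private parameters.** Fix a relabeling $\sigma$ and an index $j$. Call $x_j$ *exceptional* if (14) has a solution $x_j'$ such that $x_j'\ne x_j$ or $\sigma$ moves a point of $\Omega_j\times\mathcal A$. The exceptional set is definable.

Suppose it has interior, and select such solutions $x'(x)$ analytically on a ball. Apply Proposition 1 to the kernel $P^{\sigma^{-1}}$ and features $\Psi^{\sigma^{-1}}$. It gives a relabeling $\tau$ that fixes $\Omega_j\times\mathcal A$ and satisfies
$$u(x'(x))\circ\sigma^{-1}\tau=u(x).$$
Proposition 2(a) gives $F^{\sigma^{-1}\tau}=F$, so $\sigma=\tau$ by (G5). Hence $\sigma$ fixes $\Omega_j\times\mathcal A$ and $u(x'(x))=u(x)$. Proposition 2(b), applied with $(P',\Psi')=(P,\Psi)$, now gives $x'(x)=x$. This is a contradiction.

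So the finitely many exceptional sets are null. Outside them, $x_j'=x_j$ and $\sigma$ fixes $\Omega_j\times\mathcal A$ for every $j$. ∎

### A.7 Necessity: proof of Theorem 2

**Part 1.** Fix a nonconstant $v\in\mathbb R^S$, chosen to violate (C3) if (C3) fails. Put $\Psi_\epsilon=\Psi+\epsilon(Ev)e_1^\top$. We construct parameters $x_i(\epsilon)$, continuous with $x_i(0)=x_i$, that reproduce the data under $\Psi_\epsilon$ for small $\epsilon$.

- If (C3) fails, (3) shows that the derivative of $\Delta u$ along $Ev$ vanishes at every reward and discount factor. Take $x_i(\epsilon)=x_i$.
- If (C3) holds and (C1) fails, then $\Delta P\ne0$. By Lemma 4, $x\mapsto\Delta u(x)$ is a submersion at almost every point. Apply the implicit function theorem.
- If (C3) holds and (C2) fails, then $\Delta P=y\nu^\top$ with $y,\nu\ne0$. So $\Delta u=\Delta\Psi w+yg$, where $g=\gamma\nu^\top V$. At $\gamma=0$, the derivative $\partial g/\partial\gamma=\nu^\top V$ is not identically zero. Hence $\partial g/\partial\gamma\neq0$ almost everywhere. Since $\Delta\Psi_\epsilon=\Delta\Psi$, we keep $w_i$ and adjust $\gamma_i$ to hold $g$ fixed.

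For almost every population, $Ev\notin F$ and $(w_1)_1\ne0$. Modulo $F$, the first task's new reward is $\epsilon\,(w_1(\epsilon))_1Ev$. This takes infinitely many values as $\epsilon\to0$.

**Part 2.** Let $\mathcal M$ be the analytic manifold of rank-$k$ reward matrices with zero column sums, together with $N$ discount factors. Its dimension is $p+N(k+1)$. On the full-measure open set where the centered rewards have rank $k$, the map from populations to $\mathcal M$ is a surjective submersion. So null sets correspond.

The observed logits define an analytic map from $\mathcal M$ to $\mathbb R^{N(k+2)}$, which has smaller dimension when $N<p$. The rank of this map is locally constant almost everywhere. Almost every point therefore lies on a fiber of positive dimension. ∎

### A.8 A shared discount factor: proof of Theorem 3

**Step 1: the exceptional discount factors.** For each $\Omega_i$ and each admissible $B$, exclude the finitely many $\gamma$ with $\dim BH_\gamma<h$. Also exclude every $\gamma$ with $H_\gamma^\sigma=H_\gamma$ for some $\sigma\ne\mathrm{id}$.

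The second set is finite. To see this, use the bases of Appendix A.5 with $F=\mathbb R\mathbf 1$ and $P''=P^\sigma$. The proof of (G4) shows that (11) holds for this $F$ under (C3). If $H_\gamma^\sigma=H_\gamma$ for infinitely many $\gamma$, then $C(G-tI)^{-1}=C''(G''-tI)^{-1}$ identically. Expanding at infinity gives $C=C''$, and (11) then gives $G=G''$. So $P^\sigma\simeq P$, contrary to asymmetry.

**Step 2: generic features.** Fix a remaining $\gamma$, and note that $k<S(A-1)$. As in Lemma 5, almost every $\Psi$ has these properties:

- The coordinates of $u(w)$ are independent over $\mathbb Q$ modulo constants.
- $\dim(\operatorname{col}\Psi+H_\gamma)=S+k$, so $\partial u/\partial w=\mathsf A\Psi$ has rank $k$.
- $\operatorname{rank}B[\Psi,\ E-\gamma P]=\min\{\ell,k+h\}$ for all admissible $B$.
- $H_\gamma^\sigma\not\subseteq\operatorname{col}\Psi+H_\gamma$ for all $\sigma\ne\mathrm{id}$.

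**Step 3: agreement on a ball.** Suppose (6) holds on a ball of loadings $w$, with $P'=P$ and $\gamma'=\gamma$. Repeat the proof of Proposition 1 with $\gamma$ treated as a constant. Its first two steps give
$$\operatorname{pd}(X)=k,\qquad\operatorname{pd}(X')\le k,\qquad\operatorname{pd}(X+X')\ge k.$$
By Lemma 3, inequality (10) becomes $\operatorname{pd}(Y)\ge\min\{\rho,\ k+h+\rho-\ell\}\ge k+1$. The remaining steps are unchanged, so $(u')^\sigma=u$.

The functions $(w,V)$ are algebraically independent, so the values of $u$ span $\operatorname{col}\Psi+H_\gamma$. They also lie in $\operatorname{col}(\Psi')^\sigma+H_\gamma^\sigma$, which has dimension at most $S+k$. So these spaces are equal, which forces $\sigma=\mathrm{id}$. Hence $\Psi'$ and $\Psi$ span the same space modulo $H_\gamma$, and $\Psi'w'-\Psi w\in H_\gamma$ on the ball.

**Step 4: finitely many tasks.** Repeat the dimension count of Appendix A.6, with $\theta$ ranging over the $k$-dimensional subspaces of $\mathbb R^{SA}/H_\gamma$. The discarded set has dimension at most $k(SA-S-k)+N(k-1)<Nk$. Outside it, Step 3 shows that every rival has $r_j'\in\Psi w_j'+H_\gamma$ for some $w_j'$.

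Step 3 with $\Psi'=\Psi$ also shows that the definable set of $w$ matched on $\Omega_j$ by some $w'\ne w$ has empty interior. So $w_j'=w_j$ for almost every population. ∎

### A.9 Estimation and transfer: proof of Theorem 4

**Step 1: an inverse bound.** For $\vartheta=(r_i',\gamma_i')_i$, let $\nu_\vartheta(i,s,a)=d_{i,s}\pi_i'(a\mid s)$ be the law of one observation. Let $\vartheta^\star\in\mathcal M$ be the centered truth. By Theorem 1, almost every $\vartheta^\star$ is the only centered parameter of rank at most $k$ with its law.

The analytic map $\vartheta\mapsto\nu_\vartheta$ is also an immersion almost everywhere on $\mathcal M$. Otherwise the constant rank theorem would give an open set of points on positive-dimensional fibers.

Fix a $\vartheta^\star$ with both properties. Then there is a finite $C_1$ with
$$\|\vartheta-\vartheta^\star\|\le C_1\|\nu_\vartheta-\nu_{\vartheta^\star}\|_1\qquad\forall\vartheta\in\mathcal K_\kappa.\tag{15}$$
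Near $\vartheta^\star$, points of $\mathcal K_\kappa$ lie in $\mathcal M$ and the immersion property gives (15). Elsewhere it follows from uniqueness and compactness.

**Step 2: concentration.** Let $\bar\nu$ be the empirical law, and let $\nu_{\min}$ be the smallest positive entry of $\nu_{\vartheta^\star}$. The estimator $\widehat\vartheta$ minimizes $\mathrm{KL}(\bar\nu\,\|\,\nu_\vartheta)$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$,
$$\tfrac12\|\bar\nu-\nu_{\widehat\vartheta}\|_1^2\le\mathrm{KL}(\bar\nu\,\|\,\nu_{\vartheta^\star})\le\|\bar\nu-\nu_{\vartheta^\star}\|_2^2/\nu_{\min}.$$
The same bound holds with $\vartheta^\star$ in place of $\widehat\vartheta$ on the left.

The mean of $\|\bar\nu-\nu_{\vartheta^\star}\|_2$ is at most $n^{-1/2}$, and one observation changes this norm by at most $\sqrt2/n$. By McDiarmid's inequality, the norm is at most $(1+\sqrt{\log(1/\delta)})/\sqrt n$ with probability at least $1-\delta$. The triangle inequality and (15) give part 1.

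**Step 3: transfer.** In any target environment, the soft $Q$-functions of $\widehat r_i$ and $\bar r_i$ differ by at most $\varepsilon_n/(1-\gamma_2)$ in the maximum norm, by contraction. The Hessian of log-sum-exp is a covariance matrix, so Taylor's theorem gives
$$\mathrm{KL}(\operatorname{softmax}Q'\,\|\,\operatorname{softmax}Q)\le\tfrac12\|Q'-Q\|_\infty^2.$$
This proves part 2, since $r_i$ and $\bar r_i$ induce the same policy.

Part 3 follows from the standard soft regret identity (see Tran et al., 2026, Appendix A):
$$J_i(\pi^\star_{2,i})-J_i(\pi)=\frac1{1-\gamma_2}\sum_sd_2^\pi(s)\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi^\star_{2,i}(\cdot\mid s)\big),$$
where $d_2^\pi$ is the normalized discounted state occupancy of $\pi$ in the target environment. ∎
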